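# Limits to the coherence of noise-driven membrane oscillations with delayed synaptic responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Random synaptic input can make a model neuron's membrane potential oscillate, as shown by Hillenbrand [Phys. Rev. E **66**, 021909 (2002)]. The present paper determines how regular these oscillations can become in that model when postsynaptic potentials arrive with delays of arbitrary length. The input is Poissonian, and the potential is required to have bounded variance. Let $Q$ be the spectral quality factor at a given frequency and $P$ the mean number of inputs per period. For large $P$, the largest possible $Q$ is governed by the number of distinct values that the delays take. I show that (i) $Q$ is at most of order $P$ for one delay, at most of order $P^3$ for two, and at most exponential in $P$ for three, whatever the lengths, probabilities, and arithmetic relations of the delays; (ii) each of these growth laws is attained, while with four delays $Q$ is unbounded at any fixed, sufficiently large $P$. The upper bounds hold for all postsynaptic potentials generated by a low-pass cascade of fixed order.

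## I. Introduction

A neuron in the active cortex receives synaptic events at irregular times and at a high total rate. Each event pulls the membrane potential toward a reversal potential, and the pull takes time to develop. The synapses thus form a sluggish negative feedback loop, and they also inject noise into it. Hillenbrand [1] found that such a loop can turn Poissonian input into sustained oscillations, which become more regular as the input rate grows. He also showed that sufficiently small conduction delays leave this picture intact.

In this paper, I ask how far the regularity can be improved if all parameters of the model, including the delays, are chosen freely. A sharp oscillation needs a weakly damped mode. Weakly damped modes, however, amplify the synaptic noise, and the noise itself grows with the excursions of the potential. Bounded variance therefore limits the total amplification by all modes. The problem is to find out how many other weakly damped modes must accompany a given one. I solve it up to constants for every number of delays. Related work is discussed in Sec. IV.

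## II. Modeling delayed synaptic responses

The model is the delayed one of Ref. [1], Sec. III E, with a common amplitude factor:

$$
V(t)=\sum_{i\ge1}[s_i-V(t_i)]\,h(t-t_i-d^{(i)}). \tag{1}
$$

The input times $t_i>0$ form a Poisson process of rate $\lambda$. The reversal potentials $s_i$ are identically distributed, with $0<\mathrm{var}(s)<\infty$. Each delay $d^{(i)}$ takes one of $m$ values $d_j\ge0$, with probabilities $p_j>0$. All these variables are independent. The mean delay is $\bar d=\sum_jp_jd_j$.

The postsynaptic potential (PSP) of Ref. [1] is the alpha function

$$
h(t)=\gamma\,(t/\tau)\,e^{1-t/\tau}\quad(t>0),\qquad h(t)=0\quad(t\le0). \tag{2}
$$

For the upper bounds I admit, more generally, the impulse response of any cascade of $q\ge2$ low-pass filters. Its Laplace transform $\hat h$ is given by

$$
\lambda\hat h(z)=\frac1{B(z)},\qquad B(z)=\frac1K\prod_{l=1}^q(1+\tau_lz),\qquad K,\tau_l>0 . \tag{3}
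$$

Equation (2) is the case $q=2$, $\tau_1=\tau_2=\tau$, $K=e\gamma\lambda\tau$.

I call the model *stable* if $\mathrm{var}[V(t)]$ is bounded in time. The autocorrelation function of a stable model converges at long times to a limit $\Gamma$, with $\Gamma(0)=1$ (Sec. III A). Let $S(\omega)=\int\Gamma(t)e^{-i\omega t}dt$ be the normalized power spectrum. At a frequency $\omega>0$, with period $T=2\pi/\omega$, define

$$
P:=\lambda T,\qquad Q:=\tfrac12\,\omega S(\omega). \tag{4}
$$

For $\Gamma(t)=e^{-\kappa|t|}\cos\omega t$ with $\kappa\ll\omega$, this gives the usual quality factor $Q\approx\omega/2\kappa$. A line that carries only part of the variance is discounted by that fraction. (The letter $Q$ has a different meaning in Ref. [1].)

## III. Analysis and results

We shall prove the following two statements.

**(i) Upper bounds.** *Every stable model (1) with a PSP of the form (3) satisfies, at every frequency $\omega>0$,*

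$$
Q\le\begin{cases}C(1+P)&\text{for }m=1,\\ C(1+P)^3&\text{for }m=2,\\ e^{C(1+P)}&\text{for }m=3.\end{cases} \tag{5}
$$

*For any $m$, if $\bar d\le LT$ with $L\ge1$, then*

$$
Q\le C(1+PL^2). \tag{6}
$$

*The constant $C$ depends only on $q$.*

**(ii) Examples.** *For each $\delta\in(0,1)$ there are $c,P_0>0$ with the following property. Let $P\ge P_0$, $m\le4$, and $L\ge1$, where*

$$
L=1\ \ (m=1),\qquad L\le cP\ \ (m=2),\qquad L\le e^{cP}\ \ (m=3), \tag{7}
$$

*and $L$ is unrestricted for $m=4$. Then there are a stable model with the PSP (2) and a frequency $\omega$ with $P$ inputs per period such that the model has at most $m$ delays, none longer than $LT$, and*

$$
Q\ge cPL^2,\qquad |\Gamma(t)-\cos\omega t|\le\delta\quad\text{for }|t|\le cPL^2\,T. \tag{8}
$$

Let $Q_m(P)$ be the supremum of $Q$ at given $P$ over stable models with the PSP (2) and at most $m$ delays. For all large $P$, it follows that

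$$
Q_1\asymp P,\qquad Q_2\asymp P^3,\qquad \ln Q_3\asymp P,\qquad Q_m=\infty\quad(m\ge4), \tag{9}
$$

where $\asymp$ denotes equality up to constant factors.

Section III A reduces the problem to one about an entire function. Sections III B–D prove (i) by showing that a sharp resonance of a stable model must recur at many other frequencies. Section III E proves (ii). Throughout, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $m$ and $q$. The distance of an angle $\psi$ from $2\pi\mathbb Z$ is written $\|\psi\|$.

### A. Variance and spectrum of the membrane potential

Introduce

$$
G(z):=B(z)+\sum_jp_je^{-zd_j},\qquad J:=\frac1{2\pi}\int_{-\infty}^\infty\frac{dy}{|G(iy)|^2}. \tag{10}
$$

It is shown in the Appendix that the model is stable if and only if

$$
G(z)\neq0\ \text{ for }\mathrm{Re}\,z\ge0,\qquad\text{and}\qquad J<\lambda. \tag{11}
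$$

In that case,

$$
S(\omega)=\frac1{J\,|G(i\omega)|^2}. \tag{12}
$$

For the PSP (2) without delays, $J=K^2/[4\tau(1+K)]$. Condition (11) then reads $4e\gamma-(e\gamma)^2+4/(\lambda\tau)>0$, and the left side is the denominator of the variance found in Ref. [1].

From here to the end of Sec. III D, we fix a stable model and a frequency, and choose the unit of time so that $\omega=1$. With $\varepsilon:=|G(i)|$, we have

$$
Q=\frac1{2\varepsilon^2J},\qquad J<\frac P{2\pi}. \tag{13}
$$

We need lower bounds on $J$ in terms of $\varepsilon$. Write $B(iy)=b(y)e^{i\theta(y)}$, where

$$
b(y)=\frac1K\prod_l(1+\tau_l^2y^2)^{1/2},\qquad\theta(y)=\sum_l\arctan(\tau_ly).
$$

Both functions increase for $y\ge0$, and $b(1)\le1+\varepsilon$. Hence $|G(iy)|\le2+\varepsilon$ for $|y|\le1$, and $J\ge1/[\pi(2+\varepsilon)^2]$. If $\varepsilon>1/4$, this gives $Q\le C$. We may therefore assume $\varepsilon\le1/4$.

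For $0\le y\le1$, we have $|G'(iy)|\le q\,b(1)+\bar d$. Thus $|G(iy)|\le2\varepsilon$ on an interval of length $c\varepsilon/(1+\bar d)$, and $J\ge c/[\varepsilon(1+\bar d)]$. By Eq. (13), $Q\le CJ(1+\bar d)^2$, with $C$ independent of $m$. This proves Eq. (6).

### B. Two consequences of stability

The absence of zeros of $G$ will be used in two ways. Set $D:=1+\max_jd_j$ and

$$
\Phi(y):=\mathrm{Re}\big[G'(iy)\overline{G(iy)}\big]+\frac D2\,|G(iy)|^2. \tag{14}
$$

We first show that $\Phi$ is positive and that its small values force $J$ to be large.

We use de Branges' reproducing-kernel inequality [2]. Let $E$ be entire and without real zeros, with $|E(\bar\zeta)|<|E(\zeta)|$ for $\mathrm{Im}\,\zeta>0$. Write $E=|E|e^{-i\varphi}$ on the real axis. Let $f$ be entire and real on that axis, with $f/E$ in the Hardy space $H^2$ of the upper half-plane. Then, for real $y_0$,

$$
|f(y_0)|^2\le\frac1\pi\,\varphi'(y_0)\,|E(y_0)|^2\int\left|\frac{f(y)}{E(y)}\right|^2dy .
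$$

Take $E(\zeta)=e^{-iD\zeta/2}G(-i\zeta)$. The function $e^{-Dz}G(-z)/G(z)$ is analytic and bounded for $\mathrm{Re}\,z\ge0$. It has modulus one on the imaginary axis and tends to zero along the positive real axis. By the maximum principle, $E$ satisfies the hypothesis. Differentiation gives $\varphi'|E|^2=\Phi$.

Choose $f(\zeta)=\mathrm{sinc}[D(\zeta-y_0)/2]$, where $\mathrm{sinc}\,x=(\sin x)/x$. This is admissible, because $fe^{iD\zeta/2}\in H^2$ and $1/G$ is bounded in the right half-plane. We obtain

$$
\Phi(y_0)>0,\qquad\int\frac{\mathrm{sinc}^2[D(y-y_0)/2]}{|G(iy)|^2}\,dy\ge\frac\pi{\Phi(y_0)}. \tag{15}
$$

Divide the frequency axis into *windows* $[k/D,(k+1)/D]$, $k\in\mathbb Z$, and let $M_k$ be the minimum of $\Phi$ on the $k$th window. Apply Eq. (15) at one minimizing point in each window. The squared sinc functions have a uniformly bounded sum, so

$$
J\ge c\sum_k\frac1{M_k}. \tag{16}
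$$

The second consequence is that $|G|$ cannot drop much as we move off the axis:

$$
|G(x+iy)|\ge c\,|G(iy)|\qquad(x>0,\ y\in\mathbb R). \tag{17}
$$

To see this, we use Nazarov's inequality [3]. For a sum $f$ of $n$ complex exponentials with real frequencies, an interval $I$, and a set $X\subset I$ of positive measure,

$$
\sup_I|f|\le(C|I|/|X|)^{n-1}\sup_X|f|,
$$

with an absolute constant $C$. Replacing $z$ in $B(z)$ by $(1-e^{-rz})/r$ and letting $r\to0$ shows that the inequality holds for $G(iy)$, with $n=m+q+1$.

On any interval centered at $y$, the fraction of points $y'$ with $|G(iy')|\le e^{-t}|G(iy)|$ is therefore at most $Ce^{-t/(m+q)}$. Integrating over $t>0$, we find that the average of $\ln|G|$ over the interval is at least $\ln|G(iy)|-C$.

Now $\ln|G/B|$ is bounded and harmonic in the right half-plane, and each $\ln|1+\tau_lz|$ is the Poisson integral of its boundary values. Thus $\ln|G(x+iy)|$ is the Poisson integral of $\ln|G(iy')|$. The Poisson kernel is a mixture of uniform densities on intervals centered at $y$. This proves Eq. (17).

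### C. An integer relation among the delays

The gain $1/b(y)$ of the PSP is larger at low frequencies than at the resonance. We will show that, unless it is almost constant, stability forces an approximate integer relation among the delays.

Define

$$
a:=\max_l\frac{\tau_l^2}{1+\tau_l^2}<1,\qquad\eta:=\frac{1+\bar d}D\le1,\qquad\psi_j(y):=yd_j+\theta(y)-\pi .
$$

Direct differentiation gives

$$
b,\ \theta'\le C,\qquad|b'|,\ |b''|,\ |\theta''|\le Ca\qquad\text{for }\tfrac14\le y\le\tfrac32. \tag{18}
$$

It is convenient to remove the phase of $B$ from $G$ and $G'$:

$$
\begin{aligned}
g(y)&:=e^{-i\theta}G(iy)=b-\sum_jp_je^{-i\psi_j},\\
g_1(y)&:=e^{-i\theta}G'(iy)=b\theta'-ib'+\sum_jp_jd_je^{-i\psi_j}.
\end{aligned} \tag{19}
$$

Then $\Phi=\mathrm{Re}(g_1\bar g)+D|g|^2/2$.

We call the gain *flat* if $a\le8\varepsilon$, and then set $\sigma:=\sqrt\varepsilon$. Otherwise,

$$
b(\tfrac12)\le b(1)\,(1-3a/4)^{1/2}\le(1+a/8)(1-3a/8)\le1-a/4,
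$$

and we set

$$
\Delta:=1-b(\tfrac12)\ge a/4,\qquad\sigma^2:=\Delta(\Delta+\eta)/2\le\Delta .
$$

In both cases $\sigma<1$ and

$$
a^2+a\eta\le C\sigma^2. \tag{20}
$$

Let $v_j:=\psi_j'(1)=d_j+\theta'(1)$. The aim of this section is to show that, *if the gain is not flat, there is a nonzero $\mathbf n\in\mathbb Z^m$ with*

$$
\max_j|n_j|\le C/\sigma,\qquad|\mathbf n\cdot\mathbf v|\le C. \tag{21}
$$

Let $\beta\in(0,1/(4q))$ be a small constant, depending on $m$ and $q$. If some $d_j\le1/\beta$, the $j$th unit vector satisfies Eq. (21). Assume then that all $d_j>1/\beta$. We claim that the phases cannot align at low frequencies:

$$
\max_j\|\psi_j(y)\|>\beta\sigma\qquad\text{for }\tfrac14\le y\le\tfrac12. \tag{22}
$$

By Eq. (18), $\Delta\le1-b(y)\le C_0\Delta$ on this interval, for some constant $C_0\ge1$. Suppose that Eq. (22) fails at $y$. Equation (19) then gives

$$
-C_0\Delta\le\mathrm{Re}\,g\le-\Delta/2,\qquad|\mathrm{Im}\,g|\le\beta\sigma. \tag{23}
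$$

We distinguish two cases. In both, the constants $C$ are independent of $\beta$.

*Case $\eta\ge16C_0^2\Delta$.* Here $\sigma^2\le\Delta\eta$. Since $\bar d\ge1$, we have

$$
\mathrm{Re}\,g_1\ge\bar d/2\ge D\eta/4,\qquad|\mathrm{Im}\,g_1|\le Ca+\sigma\bar d\le C\sigma D\eta .
$$

Therefore

$$
\Phi(y)\le-\frac{D\eta\Delta}8+C\beta D\eta\sigma^2+\frac D2\left(C_0^2\Delta^2+\beta^2\sigma^2\right)
\le D\eta\Delta\left(-\frac18+\frac1{32}+C\beta\right).
$$

For small $\beta$ this is negative, contrary to Eq. (15).

*Case $\eta<16C_0^2\Delta$.* Here $\sigma\le C\Delta$. Write $b=b(y)<1$, and choose $x>0$ with $\sum_jp_je^{-xd_j}=b$. As all $d_j>1/\beta$, we have $x\le\beta\ln(1/b)$. Moreover,

$$
e^{-i\theta}G(x+iy)=b\left[\prod_l\left(1+\frac{\tau_lx}{1+i\tau_ly}\right)-1\right]+\sum_jp_je^{-xd_j}\left(1-e^{-i\psi_j}\right).
$$

Since $y\ge1/4$, the first term has modulus at most

$$
b(e^{4qx}-1)\le b^{1-4q\beta}-b\le4q\beta(1-b).
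$$

The second has modulus at most $\beta\sigma$. Hence $|G(x+iy)|\le C\beta\Delta$, whereas $|G(iy)|\ge\Delta/2$ by Eq. (23). For small $\beta$ this contradicts Eq. (17).

Equation (22) is thus established, and $\beta$ is now fixed.

We pass from Eq. (22) to Eq. (21) by a Fourier form of the classical transference argument [4]. Let $y_0=3/8$, $\boldsymbol\psi_0=\boldsymbol\psi(y_0)$, $\mathbf v_0=\boldsymbol\psi'(y_0)$, and $r=\beta\sigma/2$. We have $|\psi_j''|\le Ca\le C\sigma$. For a small constant $\ell\le1/8$, the phases therefore differ from $\boldsymbol\psi_0+t\mathbf v_0$ by at most $r$ when $y=y_0+t$ and $|t|\le\ell$. By Eq. (22), this line segment avoids the cube $[-r,r]^m$ modulo $2\pi$.

Choose a real Schwartz function $f$ with compactly supported Fourier transform. Dilate it so that $(m+1)\int x^2f^2<\int f^2$, and put

$$
\chi(x_0,\dots,x_m)=\Big(1-\sum_{i=0}^mx_i^2\Big)\prod_{i=0}^mf(x_i)^2 .
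$$

Then $\chi\le0$ outside the cube $[-1,1]^{m+1}$. Its Fourier transform $\tilde\chi$ has bounded support, and $\tilde\chi(0)>0$. Poisson summation yields

$$
0\ge\int dt\sum_{\mathbf k\in\mathbb Z^m}\chi\!\left(\frac t\ell,\frac{\boldsymbol\psi_0+t\mathbf v_0+2\pi\mathbf k}r\right)
=\ell\left(\frac r{2\pi}\right)^m\sum_{\mathbf n\in\mathbb Z^m}\tilde\chi(-\ell\,\mathbf n\cdot\mathbf v_0,\,r\mathbf n)\,e^{i\mathbf n\cdot\boldsymbol\psi_0}.
$$

The term $\mathbf n=0$ is positive, so another term must be nonzero. Its index satisfies $\max_j|n_j|\le C/\sigma$ and $|\mathbf n\cdot\mathbf v_0|\le C$. Finally, $|\mathbf v-\mathbf v_0|\le Ca\le C\sigma$. This proves Eq. (21).

### D. Recurrence of resonances

We now count the windows in which $\Phi$ is small. For $\sqrt\varepsilon\le\rho\le1$, let $U:=\tfrac12\min(1,\rho/\sigma)$, and consider the frequency shifts that almost reproduce all phases:

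$$
\mathcal B_\rho:=\{u:\ |u|\le U,\ \|uv_j\|\le\rho\text{ for all }j\}.
$$

We first show that this set has measure

$$
|\mathcal B_\rho|\ge c\rho^m. \tag{24}
$$

Let $\Lambda(x)=\max(0,1-|x|)$. Its Fourier transform $\tilde\Lambda(\xi)=\mathrm{sinc}^2(\xi/2)$ is nonnegative and exceeds $1/2$ for $|\xi|\le1$. Expansion in Fourier series gives

$$
|\mathcal B_\rho|\ge\int\Lambda\!\left(\frac uU\right)\prod_j\Lambda\!\left(\frac{\|uv_j\|}\rho\right)du
=U\left(\frac\rho{2\pi}\right)^m\sum_{\mathbf k\in\mathbb Z^m}\tilde\Lambda(U\,\mathbf k\cdot\mathbf v)\prod_j\tilde\Lambda(\rho k_j).
$$

If $\rho\ge\sigma$, the term $\mathbf k=0$ suffices. If $\rho<\sigma$, the gain is not flat, and we have the vector $\mathbf n$ of Eq. (21). Each multiple $\mathbf k=k\mathbf n$ with $|k|\le c\sigma/\rho$ contributes at least $2^{-m-1}$ to the sum. Their number compensates for the factor $U=\rho/2\sigma$, which proves Eq. (24).

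Next we show that

$$
\Phi(1+u)\le C_1D\rho^2\qquad\text{for }u\in\mathcal B_\rho. \tag{25}
$$

Write $g(1\pm u)=g(1)+g^\pm$ and $g_1(1\pm u)=g_1(1)+g_1^\pm$. Modulo $2\pi$, the phases change by $\pm\phi_j+O(au^2)$, with $|\phi_j|\le\rho$. Equation (20) and the choice of $U$ give

$$
a|u|\le C\rho,\qquad\eta\,au^2\le C\rho^2 .
$$

From Eqs. (18) and (19) we then obtain

$$
|g^\pm|\le C\rho,\qquad|g^++g^-|\le C(\rho^2+au^2),\qquad|g_1(1)|\le CD\eta,\qquad|g_1^\pm|\le CD\rho .
$$

The second estimate holds because the first-order terms cancel. Also $|g(1)|=\varepsilon\le\rho^2$, so every term of $\Phi(1\pm u)$ that contains $g(1)$ is $O(D\rho^2)$. The same is true of every product of two increments. This leaves

$$
\Phi(1+u)+\Phi(1-u)=\mathrm{Re}\big[g_1(1)\,\overline{(g^++g^-)}\big]+O(D\rho^2)=O(D\rho^2).
$$

By Eq. (15), $\Phi(1-u)>0$. Equation (25) follows.

Finally, the set $1+\mathcal B_\rho$ meets at least $cD\rho^{m-1}$ windows. If $D<2$, this is clear because $0\in\mathcal B_\rho$. If $D\ge2$, the largest $v_j$ lies between $D/2$ and $CD$. The condition $\|uv_j\|\le\rho$ then holds on a set of measure at most $C\rho/D$ in each window, and Eq. (24) gives the count.

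We have shown that $M_k\le C_1D\rho^2$ for at least $cD\rho^{m-1}$ values of $k$. Insert this into Eq. (16), substituting $t=C_1D\rho^2$:

$$
J\ge c\int_0^\infty\#\{k:M_k\le t\}\,\frac{dt}{t^2}\ge c\int_{\sqrt\varepsilon}^1\rho^{m-4}\,d\rho .
$$

For $\varepsilon\le1/4$, this means

$$
J\ge\begin{cases}c\,\varepsilon^{-1}&\text{for }m=1,\\ c\,\varepsilon^{-1/2}&\text{for }m=2,\\ c\,\ln(1/\varepsilon)&\text{for }m=3.\end{cases} \tag{26}
$$

By Eq. (13), $Q$ is at most $CJ$, $CJ^3$, and $Ce^{CJ}$, respectively, and $J<P/2\pi$. This proves Eq. (5) and completes statement (i).

### E. Oscillations that attain the bounds

We return to the PSP (2), and now take $\tau$ as the unit of time.

Without delays, choose $\gamma=1/e$ and $\omega=\sqrt\lambda$, so that $K=\lambda$ and $P=2\pi\omega$. Then $J<\lambda/4$, and Eq. (12) yields

$$
\Gamma(t)=e^{-|t|}\left(\cos\omega t+\frac{\sin\omega|t|}\omega\right),\qquad Q=\frac{2\omega(1+K)}{1+4K}\ge\frac P{4\pi}.
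$$

This is the oscillation of Ref. [1]. It proves (ii) for $m=1$, and for every $m$ when $L<64/3$.

In the remaining cases, let $\nu=m-1\in\{1,2,3\}$. Let $N$ be the largest integer with $N\equiv1\pmod3$ and $N^\nu\le3L$. Then $N\ge4$ and $N^\nu\ge cL$. For a parameter $\zeta\in(0,1/2]$, choose $\omega=\sqrt3$, $K=8-4\zeta$, and

$$
d_0=0,\quad p_0=\frac4K;\qquad d_j=\frac{N^jT}3,\quad p_j=\frac{4(1-\zeta)}{\nu K}\quad(j=1,\dots,\nu). \tag{27}
$$

The rate is $\lambda=P/T$, and the amplitude factor is $\gamma=K/(e\lambda)$. The longest delay, $d:=d_\nu$, is at most $LT$.

With $H(z):=(1+z)^2+4$, we have

$$
KG(z)=H(z)+\frac{4(1-\zeta)}\nu\sum_{j=1}^\nu e^{-zd_j},\qquad|H(iy)|^2=(y^2-3)^2+16 .
$$

The zeros of $H$ are $-1\pm2i$. By the maximum principle, $|H|\ge4$ for $\mathrm{Re}\,z\ge0$, so $G$ has no zeros there.

The delays have been chosen so that $e^{-i\omega d_j}=-e^{i\pi/3}$, while $H(i\omega)=4e^{i\pi/3}$. For $y=\omega+x\ge0$, write

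$$
\frac4{H(iy)}=A(x)\,e^{-i\pi/3-i\vartheta(x)},\qquad\vartheta(0)=0 .
$$

Then $A(0)=1$, $1-A(x)\ge c\min(x^2,1)$, and $0<\vartheta'<2$. We have $KG(iy)=H(iy)F(x)$ with

$$
F(x)=1-\frac{(1-\zeta)A(x)}\nu\sum_{j=1}^\nu e^{-i\phi_j},\qquad\phi_j:=xd_j+\vartheta(x). \tag{28}
$$

Negative frequencies contribute to $J$ as much as positive ones. The range $|x|\ge1$ contributes at most $C$. On $|x|\le1$, we have $|G|\asymp|F|$ and

$$
\mathrm{Re}\,F\ge c\Big(\zeta+x^2+\sum_j\|\phi_j\|^2\Big)\ge c\,[\zeta+\varrho(x)^2],
\qquad\varrho(x):=\max\big(|x|,\|xd_1\|,\dots,\|xd_\nu\|\big). \tag{29}
$$

Cut the interval $|x|\le1$ into cells $x=(2\pi k+u)/d$ with $|u|\le\pi$, and put $\varrho_k:=\varrho(2\pi k/d)$. Within a cell, $\varrho(x)\ge|u|$ and $|\varrho(x)-\varrho_k|\le|u|$. Hence $\varrho(x)\ge\varrho_k/2$.

Let $c_0$ be a small constant. Where $\max(|u|,\varrho_k)\ge c_0$, Eq. (29) gives $|F|\ge c$. Elsewhere, all $\|\phi_j\|\le6c_0$, and

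$$
\frac{\partial\,\mathrm{Im}\,F}{\partial u}=\frac{1-\zeta}{\nu d}\sum_j\big[A\,(d_j+\vartheta')\cos\phi_j+A'\sin\phi_j\big]\ge c .
$$

On this part of the cell we may use $\mathrm{Im}\,F$ as the integration variable. Together with Eq. (29), this gives

$$
\int_{\text{cell }k}\frac{dx}{|F|^2}\le\frac C{d\,(\zeta+\varrho_k^2)}. \tag{30}
$$

The central cell lies inside $|x|\le1$, and $F(0)=\zeta$. The same estimates and $|\partial F/\partial u|\le C$ show that

$$
|F(x)|\asymp\zeta+d|x|\qquad\text{for }|x|\le\pi/d. \tag{31}
$$

Its contribution to $J$ is therefore of order $R:=1/(\zeta d)$.

To sum over the other cells, let $\{\cdot\}$ denote the signed distance to the nearest integer, and set

$$
\boldsymbol\xi_k:=\big(k/N^\nu,\ \{k/N^{\nu-1}\},\ \dots,\ \{k/N\}\big)\in\mathbb R^\nu .
$$

For $\nu=1$, only the first entry is present. In the maximum norm, $|\boldsymbol\xi_k|\le\varrho_k$.

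Distinct points $\boldsymbol\xi_k$ and $\boldsymbol\xi_{k'}$ are at least $1/N$ apart. If $N^{\nu-1}$ divides $k-k'$, the first entry shows this. Otherwise, let $N^i$ be the lowest power that does not divide $k-k'$. Then $(k-k')/N^i$ is a multiple of $1/N$ but not an integer, and the corresponding entry shows it.

Hence no $k\ne0$ has $\varrho_k<1/N$, and at most $C(Nt)^\nu$ have $\varrho_k\le t$ for $t\ge1/N$. There are $O(N^\nu)$ cells, and $d\asymp N^\nu$. By Eq. (30), the total contribution to $J$ from outside the central cell is at most

$$
C\left(1+\int_{1/N}^1t^{\nu-3}\,dt\right)\le CW,\qquad
W:=\begin{cases}N&\text{for }m=2,\\ \ln N&\text{for }m=3,\\ 1&\text{for }m=4.\end{cases} \tag{32}
$$

Thus $cR\le J\le C(R+W)$.

Now fix $\zeta$ by setting $R=c_1P$. Here $c_1$ is an absolute constant, so small that $J\le\lambda/2$ whenever $W\le R$. Take the constant in Eq. (7) small enough and $P_0$ large enough. Then $\zeta\le1/2$, and $W/R$ is as small as we wish. The model is stable by Eq. (11), and

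$$
Q=\frac{\omega K^2}{32\,J\zeta^2}\ge cRd^2\ge cPL^2 .
$$

The density $S(y)/\pi$ has unit mass on $y>0$, and $\Gamma$ is its cosine transform. We use $|\cos yt-\cos\omega t|\le\min(2,|2xt|^{1/2})$. Equations (31) and (32) give

$$
|\Gamma(t)-\cos\omega t|\le\frac{CW}R+\frac CR\int\frac{|xt|^{1/2}\,dx}{(\zeta+d|x|)^2}
\le\frac{CW}R+C\left(\frac{|t|}{Rd^2}\right)^{1/2}.
$$

This proves Eq. (8) and completes statement (ii).

These oscillations keep a finite amplitude as $Q$ grows, and their variance does not come from rare excursions. Suppose that $\langle s\rangle=0$ and $\langle s^4\rangle<\infty$. The Appendix shows that, for small enough $c_1$, the models (27) satisfy

$$
\lim_{t\to\infty}\langle V^2\rangle\asymp\langle s^2\rangle,\qquad
\limsup_{t\to\infty}\frac{\langle V^4\rangle}{\langle V^2\rangle^2}\le C\,\frac{\langle s^4\rangle}{\langle s^2\rangle^2}, \tag{33}
$$

uniformly in $P$ and $L$.

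## IV. Summary and discussion

I have determined how the best possible coherence of noise-driven oscillations in the model (1) grows with the number of Poissonian inputs per period. A large quality factor $Q$ requires on the order of $Q$ inputs per period with one delay, $Q^{1/3}$ with two, and $\ln Q$ with three. With four delays, a fixed number suffices. In particular, the undelayed oscillation of Ref. [1] is within a constant factor of the best that any single delay can achieve.

The constants have not been optimized, and for three delays it is $\ln Q_3$ that is determined up to a constant factor. The analysis does not cover non-Poissonian input or stationary states of infinite variance.

### A. Coherence in stochastic systems

For Markov networks, the number of coherent oscillations is limited by the number of states and the thermodynamic driving [5,6]. Those bounds do not apply here, since the state of the model (1) includes a continuous history.

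Delayed feedback is known to sharpen noisy oscillations [7,8]. To linear order in the noise, Goldobin, Rosenblum, and Pikovsky [7] found that phase diffusion can decrease as the inverse square of the delay. The factor $L^2$ in Eqs. (6) and (8) is the counterpart of their law. Long delays also create competing frequencies, which can spoil the gain in coherence [9]. Feedback with several delays has been studied for phase oscillators [10], and is used to suppress side modes in optoelectronic oscillators [11,12].

These studies evaluate particular feedback schemes. Statement (i) limits every scheme of the form (1) with at most three delays. I know of no earlier version of Eq. (26). Its proof uses only the form of $G$ and the absence of zeros in the right half-plane. It therefore also relates peak height to total variance for the corresponding linear delay equation with additive white noise.

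### B. Delays and spatial dimensions

The examples draw on two existing ideas. Yanchuk and Giacomelli [13] showed that hierarchically long delays act like spatial dimensions, and Ruschel and Yanchuk [14] described the resulting spectrum of eigenvalues. Equation (27) uses such a hierarchy. The three values of $W$ in Eq. (32) are the familiar sums of inverse squared wave numbers in one, two, and three dimensions. They underlie the Mermin–Wagner theorem [15] and the limits on coherence in lattice networks obtained by Bamieh *et al.* [16].

For the upper bounds, no spatial picture is available in advance. The delays may be comparable, nearly commensurate, or very unequal in probability, and stability may depend on their precise arithmetic. Sections III C and III D show that none of these possibilities improves on the growth laws of the hierarchy.

### C. Coherence in neural systems

The models (27) need delays of many periods and a finely tuned gain. They mark the limits of the model and are not proposed as a description of dendrites. When the mean delay is at most one period, Eq. (6) gives $Q\le C(1+P)$, however many different delays there are. Within the model, coherence far above this level therefore indicates a feedback path much longer than the period of the oscillation.

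## Appendix

Here I derive Eqs. (11), (12), and (33). Criteria of the type (11) are standard for feedback with multiplicative white noise [17,18]. The argument is included for Poissonian input with random delays.

Let $\mathcal N$ be the Poisson measure of input times $u$, reversal potentials $s$, and delay labels $j$. Let $\tilde{\mathcal N}$ be $\mathcal N$ minus its intensity. As long as at most $n$ inputs have arrived, induction gives $|V|\le(1+\max h)^n\max_{i\le n}|s_i|$. Thus $V$ has locally bounded moments of every order that $s$ has.

Put $\bar h(t)=\lambda\sum_jp_jh(t-d_j)$. With $*$ denoting convolution on the positive time axis, Eq. (1) becomes

$$
V+\bar h*V=\langle s\rangle\,\bar h*1+\int h(t-u-d_j)\,[s-V(u)]\,d\tilde{\mathcal N}.
$$

Let $w$ solve $w+\bar h*w=\lambda h$, with $w=0$ at negative times. Its Laplace transform is $1/G$. By linearity and uniqueness for Volterra equations,

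$$
V(t)=\mu(t)+\frac1\lambda\int w(t-u-d_j)\,[s-V(u)]\,d\tilde{\mathcal N},
\qquad\mu(t)=\langle s\rangle\sum_jp_j\int_0^{t-d_j}w. \tag{A1}
$$

The isometry for compensated Poisson integrals gives, for $t'\ge0$,

$$
\mathrm{cov}[V(t),V(t+t')]=\frac1\lambda\sum_jp_j\int_0^tw(t-u-d_j)\,w(t+t'-u-d_j)\,f(u)\,du, \tag{A2}
$$

where $f(u)=\mathrm{var}(s)+[\langle s\rangle-\mu(u)]^2+\mathrm{var}[V(u)]$.

Suppose that the variance is bounded, and let $v_-$ be its lower limit. Fatou's lemma, applied to Eq. (A2) with $t'=0$, yields

$$
v_-\ge\frac{\mathrm{var}(s)+v_-}\lambda\int w^2 .
$$

Since $\mathrm{var}(s)>0$, we get $\int w^2<\lambda$. Then $1/G$ is analytic in the open right half-plane and square integrable on its boundary. So $G$ has no zeros in the closed half-plane, and Plancherel's theorem gives $J=\int w^2<\lambda$.

Conversely, assume Eq. (11). Since $G$ is a retarded quasipolynomial, $w$ decays exponentially [19], and $\mu(t)$ tends to a limit $\mu_\infty$. For $t'=0$, Eq. (A2) is a renewal equation whose kernel has mass $J/\lambda<1$. Hence the variance is bounded, and

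$$
\lim_{t\to\infty}\mathrm{var}[V(t)]=\frac J{\lambda-J}\left[\mathrm{var}(s)+(\langle s\rangle-\mu_\infty)^2\right]. \tag{A3}
$$

Dominated convergence in Eq. (A2) gives $\Gamma(t')=J^{-1}\int w(x)\,w(x+t')\,dx$. Its Fourier transform is Eq. (12).

For the models (27), $J/\lambda\asymp c_1$, so Eq. (A3) gives the first part of Eq. (33). Moreover, $|G(iy)|\ge cy^2$ for $|y|\ge4$. Fourier inversion and the Cauchy–Schwarz inequality give $\sup w^2\le C(1+J)\le CJ$, and thus $\int w^4\le CJ^2$.

Kunita's inequality [20] states that, for a predictable integrand $X$ and intensity measure $\Pi$,

$$
\Big\langle\Big(\int X\,d\tilde{\mathcal N}\Big)^4\Big\rangle\le C\Big\langle\Big(\int X^2\,d\Pi\Big)^2+\int X^4\,d\Pi\Big\rangle .
$$

Apply it to Eq. (A1), with $\mu=0$ and $\lambda\ge1$. The finite quantity $M=\sup_{u\le t}\langle V(u)^4\rangle$ then obeys

$$
M\le C(J/\lambda)^2\left(\langle s^4\rangle+M\right).
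$$

For small $c_1$, this gives $M\le C(J/\lambda)^2\langle s^4\rangle$ for all $t$. Together with Eq. (A3), it proves the second part of Eq. (33).
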